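# Local minimax testing in a contaminated sample with ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random vectors in $\mathbb R^p$ with law $\mu$ are observed with additive errors. The error density is known and positive, has regular tails, and its characteristic function is of exact order $|t|^{-\beta}$ with $\beta>p$. We test $\mu=\mu_0$, where $\mu_0$ has compact support, against all laws beyond a given truncated 1-Wasserstein distance. For every such $\mu_0$ we determine the minimax separation radius up to a factor $\log n$. One linear and one quadratic statistic attain it up to this factor. For $\beta>1+p/2$ and null laws of dimension $d>0$, the radius is of exact order $n^{-2/(4\beta-2p+3d)}$. If moreover $d<p$, the direct and the indirect Bickel–Rosenblatt tests, in variance-calibrated U-statistic form, miss this rate by a power of $n$ for every kernel and bandwidth. For $p=1$ and $3/2<\beta\le2$, which includes Laplace errors, we obtain the radius up to constants for every compactly supported null law.

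*AMS subject classification:* primary 62G10; secondary 62C20; 62G07

*Keywords:* Deconvolution; Goodness of fit; Local minimax rate; Quadratic test; Wasserstein distance

## 1. Introduction

The difficulty of testing whether i.i.d. random vectors $Z_1,\dots,Z_n$ in $\mathbb R^p$ follow a given law $\mu_0$ depends on that law. For direct observations this dependence was determined by Valiant and Valiant [21] for discrete laws, and by Balakrishnan and Wasserman [1] and Chhor and Carpentier [5] for smooth densities. Deng et al. [7] gave bounds for the Wasserstein distance. We study the corresponding problem for the contaminated sample

$$X_i=Z_i+\varepsilon_i ,$$

where the errors are i.i.d., independent of the $Z_i$, and have a known density $\psi$. If $Z_i$ has law $\mu$, then $X_i$ has density $g_\mu=\psi*\mu$.

Holzmann, Bissantz and Munk [11] carried the test of Bickel and Rosenblatt (BR) [2] over to this model. They asked what is gained by working with the latent law rather than with $g_\mu$. Butucea [4] then obtained minimax $L_2$ separation rates over smoothness classes. For such classes suitably tuned direct tests are already rate optimal, see Laurent et al. [16], Loubes and Marteau [18] and Schluttenhofer and Johannes [20]. The order of these rates does not depend on the null law.

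The latent law has one property which these results do not exploit: it is nonnegative. An alternative can remove mass only where $\mu_0$ has some. We show that this changes the rate by powers of $n$. For compactly supported nulls and errors satisfying Assumptions A and B below, we determine the resulting rate at every null, up to a logarithm. No smoothness is assumed, and the alternative may be any probability measure.

Section 2 contains the main result. It shows that, up to a factor $\log n$, a least favourable prior always consists of one deterministic shift of $\mu_0$ followed by independent local perturbations. In Section 3 we assume $\beta>1+p/2$ and derive rates without logarithmic loss for nulls of positive dimension. We also show that BR tests are polynomially suboptimal when this dimension is less than $p$. Section 4 treats Laplace-type errors on the line, with matching bounds for every null.

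The closest earlier work on testing a mixing law in Wasserstein distance that we know is by Kania et al. [15]. For binomial mixtures they obtain worst-case rates, and local rates at point masses. For estimation, worst-case Wasserstein rates under ordinary smooth errors are given in [6], and local rates for a fixed number of atoms in [10,12]. Quadratic tests are known to be optimal for quadratically convex orthosymmetric constraints in Gaussian models [13,17]; for convex cones see [23]. Our constraint $\mu\ge0$ is not symmetric about $\mu_0$, and convolution is not diagonal in the coordinates that express it.

Technically, we use Ingster's random sign priors [13], separation of convex sets after quadratic lifting (cf. [14]), multiscale bounds for transport distances (cf. [22]), adaptive partitions in the manner of [3], and an extreme point argument from the theory of widths [19]. The main new step is a localization argument. It turns any prior that escapes linear and quadratic statistics into a product prior that escapes every test. The proofs are collected in the Appendix.

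## 2. The separation radius in deconvolution models

Balls $B=B(x_B,r_B)$ are closed, and $tB$ is the concentric ball of radius $tr_B$. Let $\mathcal M(L)$ be the set of probability measures on $B(0,L)$. Throughout, $n\ge2$ and $\mu_0\in\mathcal M(1)$; other compact supports are covered by rescaling. Write $g_0=g_{\mu_0}$ and $\nu(f)=\int f\,d\nu$.

A *witness* is a 1-Lipschitz function $\phi:\mathbb R^p\to[-1,0]$. For a finite signed measure $\nu$ of total mass zero, put

$$W(\nu)=\sup\{\nu(\phi):\phi\text{ a witness}\},\qquad \|\nu\|_*=\|\psi*\nu\|_{L_2}.$$

Then $W(\mu-\mu_0)$ is the Wasserstein distance for the cost $\min(|x-y|,1)$. On bounded sets it is equivalent to the usual 1-Wasserstein distance.

Fix $\alpha\in(0,1/2)$. The *separation radius* $\rho_n(\mu_0)$ is the infimum of all $\rho>0$ for which some level-$\alpha$ test of

$$H_0:\ \mu=\mu_0\qquad\text{against}\qquad H_1:\ W(\mu-\mu_0)\ge\rho$$

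has power at least $1-\alpha$ throughout $H_1$. We impose two conditions on the errors.

**Assumption A.** For some $\beta>p$, the characteristic function $\Phi_\psi$ satisfies $c(1+|t|)^{-\beta}\le|\Phi_\psi(t)|\le C(1+|t|)^{-\beta}$ for all $t\in\mathbb R^p$.

In particular, $\psi$ may be taken bounded and uniformly continuous.

**Assumption B.** The density $\psi$ is positive. Outside some ball it is $\lceil\beta\rceil$ times continuously differentiable, with $|\partial^k\psi|\le C\psi$ for $|k|\le\lceil\beta\rceil$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $p,\psi,\alpha$.

**Example 1.** Both assumptions hold for $\Phi_\psi(t)=(1+a|t|^2)^{-\beta/2}$ with $a>0$ and $\beta>p$. Here $\psi(x)$ is proportional to $s^\kappa K_\kappa(s)$, where $s=|x|/\sqrt a$, $\kappa=(\beta-p)/2$ and $K_\kappa$ is the modified Bessel function. Assumption B follows from $(s^\kappa K_\kappa)'=-s^\kappa K_{\kappa-1}$ and $K_\kappa(s)\sim(\pi/2s)^{1/2}e^{-s}$. The family contains the Laplace density ($p=1$, $\beta=2$), the density used for the simulations in [11] ($p=1$, $\beta=4$), and the densities proportional to $e^{-|x|}$ ($\beta=p+1$).

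A *packing* is a finite family of balls $B_i$ with radii $r_i\le1$ such that the balls $3B_i$ are disjoint. A *molecule* on $B$ is a finite signed measure on $2B$ which annihilates the space $\mathcal P$ of polynomials of degree less than $\beta$. Define

$$\Lambda_n(\mu_0)=\sup\Big\{W(\bar\mu-\mu_0)+\sum_iW(\nu_i)\Big\}.\tag{1}$$

The supremum runs over all $\bar\mu\in\mathcal M(4)$, all packings $(B_i)$ and all molecules $\nu_i$ on $B_i$ such that

$$\|\bar\mu-\mu_0\|_*^2\le n^{-1},\qquad|\nu_i|\le\bar\mu,\qquad\sum_i\|\nu_i\|_*^4\le n^{-2}.\tag{2}$$

The first term in (1) is a modulus of continuity as in Donoho and Liu [8]. The second is the distance that can be concealed by random signs.

For a function $v$ and a symmetric positive semidefinite kernel $A$, consider

$$L_n=\frac1{\sqrt n}\sum_{i}\Big(v(X_i)-\int vg_0\Big),\qquad U_n=\frac1{n-1}\sum_{i\ne j}\bar A(X_i,X_j),\tag{3}$$

where

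$$\bar A(x,y)=A(x,y)-\int A(x,\cdot)g_0-\int A(\cdot,y)g_0+\iint A\,(g_0\otimes g_0).$$

**Theorem 1.** *Suppose that Assumptions A and B hold. For every $\mu_0\in\mathcal M(1)$ and $n\ge2$,*

$$c\,\Lambda_n(\mu_0)\le\rho_n(\mu_0)\le C\,\Lambda_n(\mu_0)\log n .$$

*The upper bound is attained by a test which rejects when $\max(L_n,U_n)$ exceeds a constant. Here $v\in L_2(\mathbb R^p)$ and $A\in L_2(\mathbb R^{2p})$ have norm at most one and depend on $\mu_0$ and $n$.*

Thus, whatever the geometry of $\mu_0$, no test improves on the two statistics (3) by more than a logarithmic factor.

## 3. Explicit rates and comparison with Bickel–Rosenblatt tests

Put $b=\beta-p/2$. From now on we assume $b>1$, which follows from Assumption A when $p\ge2$.

### 3.1. Packing functionals

For a nonnegative function $F$ on balls and $q\in\{2,4\}$, let

$$R_{n,q}(F)=\sup\Big\{\sum_iw_i:\ (B_i)\text{ a packing},\ 0\le w_i\le F(B_i),\ \sum_i(w_ir_i^{b-1})^q\le n^{-q/2}\Big\}.$$

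Put $F_0(B)=r_B\,\mu_0(B)$ and $R_n=R_{n,4}(F_0)$. This quantity involves only the masses of balls. The unit ball alone shows that $R_{n,q}(F_0)\ge n^{-1/2}$.

**Theorem 2.** *Suppose that Assumptions A and B hold with $b>1$. For every $\mu_0\in\mathcal M(1)$ and all $N\ge n\ge2$,*

$$c\,\eta\,(R_N-C\eta R_n)\le\rho_n(\mu_0)\le CR_n,\qquad\eta=(n/N)^{1/(2b)}.$$

*In particular, if $R_n\asymp n^{-\theta}$ with $\theta<1/(2b)$, then $\rho_n(\mu_0)\asymp n^{-\theta}$. In this last statement the constants may depend on $\mu_0$.*

The upper bound is attained by $U_n$ alone, with the explicit kernel (13) built from deconvolved B-splines. The excluded exponent $1/(2b)$ is that of $R_n$ at a point mass.

We say that $\mu_0$ *has dimension* $d$ if there is $C_0$ such that, for all $r\le1$, every ball of radius $r$ has mass at most $C_0r^d$ and the support is covered by at most $C_0r^{-d}$ such balls. Examples are uniform laws on compact $d$-dimensional submanifolds, and the Cantor distribution.

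**Corollary 1.** *Under the assumptions of Theorem 2, if $\mu_0$ has dimension $d\in(0,p]$, then*

$$\rho_n(\mu_0)\asymp n^{-2/(4\beta-2p+3d)},$$

*with constants depending also on $d$ and $C_0$. Moreover, $\sup_{\mu_0\in\mathcal M(1)}\rho_n(\mu_0)\asymp n^{-2/(4\beta+p)}$.*

So the rate depends on the dimension of the latent law, although the observations always have a positive continuous density on $\mathbb R^p$.

### 3.2. Translation invariant statistics

Let $\hat\Phi_n$ be the empirical characteristic function of the sample. Both BR statistics have the form $\int|\hat\Phi_n-\Phi_{g_0}|^2w$. The direct one uses $w(t)\propto|\Phi_K(ht)|^2$, for a kernel $K$ and a bandwidth $h$. The indirect one of [11] uses $w(t)\propto|\Phi_K(ht)/\Phi_\psi(t)|^2$.

With the diagonal terms removed, each is a multiple of $U_n$ with $A(x,y)=k(x-y)$, where $k$ is the Fourier transform of $w$. The same holds for maximum mean discrepancies with translation invariant kernels. BR tests reject when the centred statistic exceeds a fixed multiple of its null standard deviation.

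**Theorem 3.** *Under the assumptions of Theorem 2, let $\mu_0$ have dimension $d\in(0,p)$. Let $k_n$ be any real, continuous, positive definite functions. Define $U_n$ with $A(x,y)=k_n(x-y)$, and suppose that its null variance $\sigma_n^2$ is positive. If*

$$0<\delta_n=o\big(n^{-2/(4\beta-p+2d)}\big),$$

*then for large $n$ there are laws $\mu_n\le2\mu_0$ with $W(\mu_n-\mu_0)\ge\delta_n$ such that, for every $z>0$,*

$$\limsup_n\mathbb P_{\mu_n}(U_n>z\sigma_n)\le(1+z^2)^{-1}.$$

The denominator of this exponent exceeds the one in Corollary 1 by $p-d$. Hence no choice of frequency weights recovers the optimal rate. The test of Theorem 2 attains it by localizing in space.

**Example 2.** Let $p=2$ and $\psi\propto e^{-|x|}$. The radius is of order $n^{-1/7}$ for the uniform law on the disc and $n^{-2/11}$ for the uniform law on the circle. On the circle, the tests of Theorem 3 cannot improve on $n^{-1/6}$.

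## 4. Laplace-type errors on the line

For Laplace errors, both the logarithm in Theorem 1 and the restriction on the decay of $R_n$ in Theorem 2 can be removed. Let

$$F_2(B)=\min_{a,a'\in B}\int_B\min(|x-a|,|x-a'|)\,\mu_0(dx)$$

be the error of the best two-point quantization of $\mu_0$ on $B$.

**Theorem 4.** *Suppose that $p=1$ and that Assumptions A and B hold with $3/2<\beta\le2$. Uniformly in $\mu_0\in\mathcal M(1)$ and $n\ge2$,*

$$\rho_n(\mu_0)\asymp R_{n,2}(F_0)+R_{n,4}(F_2).$$

**Example 3.** Let the errors be Laplace, and let $\mu_0$ be uniform on $\{1/N,\dots,1\}$ with $N\le n^{2/9}$. Then

$$\rho_n(\mu_0)\asymp(N/n)^{1/3}+N^{5/4}n^{-1/2}.$$

Indeed, at most $N$ balls of a packing carry mass. Splitting at the radius $h=(N/n)^{1/3}$ gives $R_{n,2}(F_0)\le h+(N/(nh))^{1/2}=2h$, and balls of radius $h/7$ around the atoms attain this order. Next, $F_2(B)=0$ unless $B$ contains three atoms. Hölder's inequality therefore gives $R_{n,4}(F_2)\le N^{5/4}n^{-1/2}$, and for $N\ge3$ balls of radius $1/N$ attain this order.

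There is thus a transition at $N\asymp n^{2/11}$. Below it the hardest alternatives split the atoms, and above it they change their weights.

**Remark 1.** We do not know whether the logarithm in Theorem 1 is necessary. The test in that theorem is defined by a projection in Hilbert space, and we make no claim about its computation. The tests in Theorems 2 and 4 are explicit. Our assumptions exclude one-sided, unbounded and super smooth error densities, as well as products of univariate Laplace densities.

## Appendix

We first fix some tools.

*Lipschitz functions.* Let $\nu$ have mass zero. If $f$ has Lipschitz constant and oscillation at most $L$ on a set carrying $\nu$, then $|\nu(f)|\le LW(\nu)$, by Lipschitz extension and truncation.

*Sobolev spaces.* Let $\|\cdot\|_s$ be the norm of $H^s(\mathbb R^p)$. By Assumption A, convolution with $\psi(-\cdot)$ is an isomorphism from $L_2$ onto $H^\beta$. Denote its inverse by $v\mapsto v^\dagger$. Then

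$$\nu(v)=\langle v^\dagger,\psi*\nu\rangle,\qquad\|\nu\|_*\asymp\sup\{\nu(v):\|v\|_\beta\le1\}.$$

Let $|v|_E$ be the top order seminorm of $H^\beta(E)$, in Gagliardo form if $\beta$ is not an integer. For disjoint sets $E_i$, and for functions $v_i$ with disjoint supports,

$$\sum_i|v|_{E_i}^2\le C\|v\|_\beta^2,\qquad\Big\|\sum_iv_i\Big\|_\beta^2\le C\sum_i\|v_i\|_\beta^2.\tag{4}$$

The second bound holds because at most two of the $v_i$ contribute at any pair of points. For $E=B(0,3)$, the Bramble–Hilbert lemma [9] states that $\inf_{P\in\mathcal P}\|v-P\|_{H^\beta(E)}\le C|v|_E$.

Fix smooth functions $\chi,\tilde\chi$ with values in $[0,1]$. The first equals one on $B(0,1)$ and is supported in $B(0,2)$. The second equals one on $B(0,2)$ and is supported in the interior of $B(0,3)$. Put $\chi_B(x)=\chi((x-x_B)/r_B)$, and define $\tilde\chi_B$ likewise. By rescaling, for $r_B\le1$ and $v\in H^\beta$ there is $P\in\mathcal P$ with

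$$\|\chi_B(v-P)\|_\beta+\|\tilde\chi_B(v-P)\|_\beta\le C|v|_{3B}.\tag{5}$$

If $b>1$, Sobolev embedding also gives $\sup_{2B}|\nabla(v-P)|\le Cr_B^{b-1}|v|_{3B}$.

*Partitions of unity.* Let $M$ be the centred tensor product cardinal B-spline of order $2m$, where $m=\lceil\beta\rceil+2$. Its support is $[-m,m]^p$. Put $\omega=1/(12m\sqrt p)$. For $j\ge0$ let $\mathcal B_j$ consist of the balls of radius $2^{-j}$ centred on $\omega2^{-j}\mathbb Z^p$. For $B\in\mathcal B_j$ put $\varphi_B(x)=M((x-x_B)/(\omega r_B))$.

Then $\varphi_B\ge0$ is supported in $B/12$, and $\sum_{B\in\mathcal B_j}\varphi_B=1$. The two-scale relation reads

$$\varphi_B=\sum_{B'\in\mathcal B_{j+1}}a_{BB'}\varphi_{B'},\qquad a_{BB'}\ge0,\qquad\sum_{B\in\mathcal B_j}a_{BB'}=1.\tag{6}$$

If $a_{BB'}>0$ we call $B'$ a child of $B$; then $|x_B-x_{B'}|\le r_{B'}/12$. Every finite subset of $\mathcal B_j$ splits into at most $C$ packings.

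**Proof of Theorem 1.** Suppose that (2) holds only up to a factor $K\ge1$, that is, $\|\bar\mu-\mu_0\|_*\le Kn^{-1/2}$, $|\nu_i|\le K\bar\mu$ and $\sum\|\nu_i\|_*^4\le K^4n^{-2}$. Then $\mu_0+(\bar\mu-\mu_0)/K$ and the $\nu_i/K^2$ satisfy (2), so that

$$W(\bar\mu-\mu_0)+\sum_iW(\nu_i)\le K^2\Lambda_n.\tag{7}$$

Taking $\bar\mu=(1-n^{-1/2})\mu_0+n^{-1/2}\delta_y$ with $|y|=3$ gives $\Lambda_n\ge cn^{-1/2}$.

**Lemma A.1.** *For molecules $\nu_i$ on the balls of a packing,*

$$W\Big(\sum\nu_i\Big)\ge c\sum W(\nu_i),\qquad\Big\|\sum\nu_i\Big\|_*^2\le C\sum\|\nu_i\|_*^2 .$$

*If $b>1$, then also $\|\nu_i\|_*\le Cr_i^{b-1}W(\nu_i)$.*

**Proof.** For witnesses $\phi_i$, the function $\sum\tilde\chi_{B_i}(\phi_i-\phi_i(x_{B_i}))$ is $C$-Lipschitz and bounded by one. Its integral against $\sum\nu_i$ is $\sum\nu_i(\phi_i)$. This gives the first claim. By (5),

$$|\nu_i(v)|=|\nu_i(\tilde\chi_{B_i}(v-P))|\le C\|\nu_i\|_*|v|_{3B_i}.$$

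The Cauchy–Schwarz inequality and (4) give the second claim. The gradient bound after (5) gives the third. □

**Lemma A.2.** *Let $\mu\in\mathcal M(4)$, and let $\nu$ be a finite signed measure on $B(0,4)$ of mass zero. Then $\int(\psi*\nu)^2/g_\mu\le C\|\nu\|_*^2$. Moreover, $\sup|\psi*\nu|/g_\mu\to0$ if $W(\nu)\to0$ and the total variation of $\nu$ stays bounded.*

**Proof.** By Assumption B, for $x$ outside a fixed large ball we have $\psi(x-y)\asymp\psi(x)$ uniformly in $|y|\le5$. Hence $g_\mu(x)\ge c\psi(x)$. On $B(0,4)$ the function $\psi(x-\cdot)$ agrees with a function whose $H^\beta$ and $C^1$ norms are at most $C\psi(x)$. Therefore

$$|\psi*\nu(x)|\le C\psi(x)\min(\|\nu\|_*,W(\nu)).$$

This proves both claims outside the large ball. Inside it we have $g_\mu\ge c$, which gives the first claim. For the second, approximate $\psi$ uniformly by bounded Lipschitz functions. □

*The lower bound.* Take $\bar\mu$ and $\nu_i$ as in (2), and let $0<t\le1$. For signs $\tau_i$ put

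$$\mu_1=\mu_0+t(\bar\mu-\mu_0),\qquad\mu_\tau=\mu_1+t\sum_i\tau_i\nu_i .$$

These are probability measures, because $\mu_1\ge t\bar\mu$ and the $\nu_i$ have disjoint supports. By Lemma A.2, the $\chi^2$ divergence of the sample law $\mathbb P_{\mu_1}$ from $\mathbb P_{\mu_0}$ is at most $e^{Ct^2}-1$.

Let $\Gamma_{ij}=t^2\int(\psi*\nu_i)(\psi*\nu_j)/g_{\mu_1}$. Lemmas A.1 and A.2 give $0\preceq\Gamma\preceq Ct^2\operatorname{diag}(\|\nu_i\|_*^2)$, so $n^2\operatorname{tr}\Gamma^2\le Ct^4$. Let $\tau,\tau'$ be independent vectors of uniform signs. The likelihood ratio of the mixture $\mathbb E_\tau\mathbb P_{\mu_\tau}$ with respect to $\mathbb P_{\mu_1}$ has second moment

$$\mathbb E(1+\tau^\top\Gamma\tau')^n\le\mathbb Ee^{n\tau^\top\Gamma\tau'}\le\det(I-n^2\Gamma^2)^{-1/2}$$

for small $t$. In the last step $\tau$ and then $\tau'$ are replaced by standard normal vectors, using $\cosh x\le e^{x^2/2}$.

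For a small constant $t$, both $\mathbb P_{\mu_1}$ and the mixture are therefore at total variation distance less than $1-2\alpha$ from $\mathbb P_{\mu_0}$. By Lemma A.1,

$$\rho_n\ge tW(\bar\mu-\mu_0),\qquad\rho_n\ge ct\sum_iW(\nu_i)-tW(\bar\mu-\mu_0).$$

Together these give $\rho_n\ge c\Lambda_n$.

*The upper bound.* For an alternative $\mu$ write $\nu=\mu-\mu_0$ and $u=\psi*\nu$.

**Lemma A.3.** *There are constants $z_0,z_1>0$ with the following property. If $v$ and $A$ in (3) have $L_2$ norm at most one, the test $\{\max(L_n,U_n)>z_0\}$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\max(\sqrt n\langle v,u\rangle,\,n\langle u,Au\rangle)\ge z_1$.*

**Proof.** The two quantities in the maximum are $\mathbb E_\mu L_n$ and $\mathbb E_\mu U_n$. Since $g_\mu\le\sup\psi$, we have $\operatorname{Var}_\mu L_n\le C$. Let $A_\mu$ be the kernel $A$ doubly centred under $g_\mu$. Hoeffding's decomposition gives

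$$\operatorname{Var}_\mu U_n=4n\operatorname{Var}_\mu\big((Au)(X_1)\big)+\frac{2n}{n-1}\mathbb E_\mu A_\mu(X_1,X_2)^2.\tag{8}$$

Since $\|Au\|_{L_2}^2\le\langle u,Au\rangle$, this is at most $C(1+\mathbb E_\mu U_n)$. Now apply Chebyshev's inequality. □

**Lemma A.4.** *Suppose that no test from Lemma A.3 has power at least $1-\alpha$ throughout $\{W(\mu-\mu_0)\ge\rho\}$. Then there is a random $\mu\in\mathcal M(3)$, with finitely many values, such that $W(\nu)\ge\rho$ and*

$$\|\mathbb E\nu\|_*\le Cn^{-1/2},\qquad\sum_i\big(\mathbb E\,\nu(v_i)^2\big)^2\le Cn^{-2}.\tag{9}$$

*The second bound holds for every finite family $(v_i)$ with $\|\sum t_iv_i\|_\beta^2\le\sum t_i^2$ for all real $t_i$.*

**Proof.** Let $\mathcal C\subset L_2(\mathbb R^p)\oplus L_2(\mathbb R^{2p})$ be the convex hull of the points $(\sqrt n\,u,\ n\,u\otimes u)$ arising from these alternatives. Suppose that all its elements have norm at least $2z_1$. Let $(v,A)$ be the point of least norm in its closure, scaled to norm one. Then $A$ is positive semidefinite, and $\sqrt n\langle v,u\rangle+n\langle u,Au\rangle\ge2z_1$ for every alternative. By Lemma A.3 this contradicts the hypothesis.

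Hence some finitely supported prior satisfies $\|\mathbb Eu\|_{L_2}\le2z_1n^{-1/2}$ and $\|\mathbb E\,u\otimes u\|_{L_2}\le2z_1/n$. The operator $G:t\mapsto\sum t_iv_i^\dagger$ has norm at most $C$. So $G^*(\mathbb E\,u\otimes u)G$ has Hilbert–Schmidt norm at most $C/n$. Its diagonal entries are $\mathbb E\,\nu(v_i)^2$, which gives (9).

Finally fix $y$ with $|y|=3$, and replace $\mu$ by $\tilde\chi\mu+(1-\mu(\tilde\chi))\delta_y$. This only moves mass whose transport cost to every point of $B(0,1)$ is one, both before and after the move. So $W(\nu)$ is unchanged. The value $\nu(v)$ becomes $\nu(\tilde\chi(v-v(y)))$. The map $v\mapsto\tilde\chi(v-v(y))$ is bounded and linear on $H^\beta$, so (9) is preserved up to constants. □

**Proof of Theorem 1 continued.** It suffices to show that the prior of Lemma A.4 forces $\rho\le C\Lambda_n\log n$. Let $\Omega$ be its finite probability space, and put $\bar\mu=\mathbb E\mu$ and $\xi=\mu-\bar\mu$. By (7) and (9),

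$$\rho\le C\Lambda_n+\mathbb E\,W(\xi).$$

For a random variable $s$ put $\xi_s=\mathbb E(s\xi)$. This is a non-random signed measure of mass zero, with $|\xi_s|\le2\|s\|_\infty\bar\mu$.

By Auerbach's lemma, a subspace $V\subset L_1(\Omega)$ of dimension $D$ has a basis $(y_k)$ with $\mathbb E|y_k|=1$ such that $y=\sum_ky_k\mathbb E(s_ky)$ on $V$, where $|s_k|\le1$. Thus there is a projection onto $V$ of norm at most $D$. Also, every family $(y_\phi)$ in $V$ satisfies

$$\mathbb E\sup_\phi|y_\phi|\le D\sup_\phi\mathbb E|y_\phi|.\tag{10}$$

*Step 1: molecules from the prior.* For $B\in\mathcal B_j$, let $V_B$ be spanned by the random variables

$$\xi(\chi_BP),\quad P\in\mathcal P,\qquad\text{and}\qquad\xi(\varphi_B\varphi_{B'}),\quad B'\in\mathcal B_{j+1}.$$

It has dimension at most $C$ and contains $\xi(\varphi_B)$. Let $Q_B$ be the identity minus a projection onto $V_B$ of norm at most $C$. For $|s|\le1$ define $\nu_{B,s}=\chi_B\,\xi_{Q_B^*s}$, so that

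$$\nu_{B,s}(f)=\mathbb E\big[s\,Q_B\xi(\chi_Bf)\big].$$

Since $Q_B$ vanishes on $V_B$, this is a molecule on $B$. It satisfies $|\nu_{B,s}|\le C\bar\mu$.

Let $\lambda_B=\max_{|s|\le1}W(\nu_{B,s})$, attained by the molecule $\nu_B$. Choosing $s$ as the sign of $Q_B\xi(f)$ gives

$$\mathbb E|Q_B\xi(f)|\le2\lambda_B\quad\text{for every 1-Lipschitz }f\text{ supported in }B.\tag{11}$$

Choose $v$ with $\|v\|_\beta\le1$ and $\nu_B(v)\ge c\|\nu_B\|_*$, and let $v_B=\chi_B(v-P)$ be as in (5). Then $\|v_B\|_\beta\le C$ and

$$\|\nu_B\|_*\le C\,\mathbb E|\xi(v_B)|\le C\big(\mathbb E\,\nu(v_B)^2\big)^{1/2}.$$

Along a packing the $v_B$ have disjoint supports, so (4) and (9) give $\sum\|\nu_B\|_*^4\le Cn^{-2}$. At each level only finitely many $\lambda_B$ are nonzero. Splitting the corresponding balls into packings and using (7), we obtain

$$\sum_{B\in\mathcal B_j}\lambda_B\le C\Lambda_n\qquad\text{for every }j.\tag{12}$$

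*Step 2: comparison of adjacent levels.* For a witness $\phi$ put

$$Y_j(\phi)=\sum_{B\in\mathcal B_j}Q_B\xi(\varphi_B\phi).$$

For $B\in\mathcal B_j$ and $B'\in\mathcal B_{j+1}$ let $f_{BB'}=\varphi_B\varphi_{B'}(\phi-\phi(x_{B'}))$. This function is $C$-Lipschitz and supported in $B\cap B'$. Because $Q_B\xi(\varphi_B\varphi_{B'})=0$ and $Q_{B'}\xi(\varphi_{B'})=0$,

$$Y_j(\phi)-Y_{j+1}(\phi)=\sum_{B,B'}(Q_B-Q_{B'})\,\xi(f_{BB'}).$$

The operator $Q_B-Q_{B'}$ takes its values in $V_B+V_{B'}$, which has bounded dimension. Hence (10), (11) and (12) give

$$\mathbb E\sup_\phi|Y_j(\phi)-Y_{j+1}(\phi)|\le C\sum_{B\cap B'\ne\emptyset}(\lambda_B+\lambda_{B'})\le C\Lambda_n .$$

*Step 3: the coarsest level.* We have $\xi(\phi)-Y_0(\phi)=\sum_{B\in\mathcal B_0}(I-Q_B)\xi(\varphi_B\phi)$. Only the boundedly many balls meeting $B(0,3)$ contribute, and each term lies in $V_B$. By (10),

$$\mathbb E\sup_\phi|\xi(\phi)-Y_0(\phi)|\le C\sup_{|s|\le1}W(\xi_s).$$

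For $|s|\le1$ we have $\bar\mu+\xi_s/2\in\mathcal M(3)$, and $\|\xi_s\|_*\le Cn^{-1/2}$ by (9). Applying (7) to $\bar\mu+\xi_s/2$ and to $\bar\mu$ shows that $W(\xi_s)\le C\Lambda_n$.

*Step 4: the finest level.* We have $Y_J(\phi)=\sum_{B\in\mathcal B_J}Q_B\xi(f_B)$, where $f_B=\varphi_B(\phi-\phi(x_B))$. Moreover $|\xi(f_B)|\le2^{-J}(\mu+\bar\mu)(\varphi_B)$. Use this bound directly for $\xi(f_B)$, and together with (10) for $(I-Q_B)\xi(f_B)$. This gives

$$\mathbb E\sup_\phi|Y_J(\phi)|\le C2^{-J}\sum_B\bar\mu(\varphi_B)=C2^{-J}.$$

Take $J=\lceil\log_2n\rceil$. Steps 2–4 and $\Lambda_n\ge cn^{-1/2}$ yield $\mathbb E\,W(\xi)\le C\Lambda_n\log n$. □

**Proof of Theorem 2.** We begin with a partition of unity adapted to the null.

**Lemma A.5.** *Let $0\le F\le F_0$ be monotone under inclusion, and let $q\in\{2,4\}$. Put*

$$q'=\frac q{q-1},\qquad\gamma=q'(b-1),\qquad R=R_{n,q}(F)+n^{-1/2}.$$

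*There are finite sets $\mathcal L\subset\mathcal S\subset\bigcup_j\mathcal B_j$ and weights $\pi_B\in[0,1]$ such that:*

*(a) $\sum_{\mathcal S}r_B^{-\gamma}\le C(\sqrt nR)^{q'}$, $\ \sum_{\mathcal L}F(B)\le CR$ and $\sum_{\mathcal L}(F(B)r_B^{b-1})^q\le Cn^{-q/2}$.*

*(b) The balls $B/12$, $B\in\mathcal L$, split into at most $C$ packings.*

*(c) The function $\zeta=\sum_{\mathcal L}\pi_B\varphi_B$ takes values in $[0,1]$ and equals one on $B(0,1)$. For every witness $\phi$ we have $\sum_{\mathcal L}\pi_B\phi(x_B)\varphi_B=\sum_{\mathcal S}c_B\varphi_B$ with $|c_B|\le r_B$.*

**Proof.** Put $S=(\sqrt nR)^{q'}\ge1$ and $\lambda=R/S$, so that $\lambda^qS=n^{-q/2}$. Call $B\in\bigcup\mathcal B_j$ *heavy* if $F(B)>\lambda r_B^{-\gamma}$. There are finitely many heavy balls.

Go through them in order of increasing radius, and keep a ball if its triple misses the triples of those already kept. Each kept ball excludes at most $C$ balls at its own level and at each coarser level. Since $\gamma>0$,

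$$S_0:=\sum_{\rm kept}r_B^{-\gamma}\ge c\sum_{\rm heavy}r_B^{-\gamma}.$$

If $S_0\ge S$, the weights $w_B=(S/S_0)^{1/q}\lambda r_B^{-\gamma}$ on the kept balls would be admissible for $R_{n,q}(F)$, with sum at least $R$. This is impossible. Hence $\sum_{\rm heavy}r_B^{-\gamma}\le CS$.

For $B\in\mathcal B_0$ put $\pi_B=1$ if $B$ meets $B(0,1)$, and $\pi_B=0$ otherwise. At finer levels put recursively $\pi_{B'}=\sum_{B\ \rm heavy}\pi_Ba_{BB'}$. Let $\mathcal S=\{B:\pi_B>0\}$, and let $\mathcal L$ consist of its members that are not heavy. Apart from at most $C$ balls at level zero, every member of $\mathcal S$ is a child of a heavy ball. This gives the first bound in (a). The other two follow since $F(B)\le\lambda r_B^{-\gamma}$ on $\mathcal L$.

For (b), let $B,B''\in\mathcal L$, and suppose that $B/4$ meets $B''/4$ and $r_{B''}\le r_B/4$. Let $B'$ be a heavy ball with child $B''$. Then $B''/4\subset B'/4$ and $r_{B'}\le r_B/2$, so $B'\subset B$. Thus $F(B')\le F(B)\le\lambda r_{B'}^{-\gamma}$, a contradiction. Hence each ball $B/4$, $B\in\mathcal L$, meets at most $C$ others, and a greedy colouring proves (b).

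By (6), for any numbers $t_B$,

$$\sum_{\mathcal L}\pi_Bt_B\varphi_B=\sum_{\mathcal B_0}\pi_Bt_B\varphi_B+\sum_{B\ \rm heavy}\sum_{B'}\pi_Ba_{BB'}(t_{B'}-t_B)\varphi_{B'}.$$

Taking $t_B=1$ and $t_B=\phi(x_B)$ proves (c). □

**Lemma A.6.** *For finite sums over $\bigcup_j\mathcal B_j$ we have $\|\sum t_Br_B^b\varphi_B\|_\beta^2\le C\sum t_B^2$. In the setting of Lemma A.5 with $q=4$, the kernel*

$$A=A_0/\|A_0\|_{L_2},\qquad A_0=\sum_{\mathcal S}r_B^{2b-\gamma/2}\,\varphi_B^\dagger\otimes\varphi_B^\dagger,\tag{13}$$

*satisfies*

$$\sum_{\mathcal S}r_B|\nu(\varphi_B)|\le CR\,\big(n\langle u,Au\rangle\big)^{1/2}.$$

*For $p=1$, both statements remain true if the functions $\tilde\varphi_B(x)=\varphi_B(x)(x-x_B)/r_B$ are included alongside the $\varphi_B$.*

**Proof.** Let $f_j$ be the level-$j$ part of the sum, and put $e_j^2=\sum_{\mathcal B_j}t_B^2$. Bounded overlap gives $\|f_j\|_s\le C2^{j(s-\beta)}e_j$ for $s=0$ and $s=\lceil\beta\rceil+1$. By interpolation this holds for all $s$ in between. For $j\le k$,

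$$|\langle f_j,f_k\rangle_{H^\beta}|\le\|f_j\|_{\beta+1}\|f_k\|_{\beta-1}\le C2^{j-k}e_je_k .$$

Summation proves the first claim. It implies $\|A_0\|_{L_2}^2\le C\sum_{\mathcal S}r_B^{-\gamma}$. Since $2(b-1)=3\gamma/2$, the Cauchy–Schwarz inequality gives

$$\sum_{\mathcal S}r_B|\nu(\varphi_B)|\le\Big(\sum_{\mathcal S}r_B^{-\gamma}\Big)^{1/2}\langle u,A_0u\rangle^{1/2}\le C\Big(\sum_{\mathcal S}r_B^{-\gamma}\Big)^{3/4}\langle u,Au\rangle^{1/2}.$$

Now use Lemma A.5(a). The $\tilde\varphi_B$ obey the same derivative bounds, so the argument covers them too. □

*The upper bound.* Apply Lemma A.5 to $F_0$, with either value of $q$. For a witness $\phi$ put $\phi^+=\sum_{\mathcal L}\pi_B(\phi(x_B)+r_B)\varphi_B$. Since $\phi\le0$,

$$\phi\le\zeta\phi\le\phi^+\le\zeta\phi+2\sum_{\mathcal L}r_B\varphi_B .$$

Also $\zeta\phi=\phi$ on the support of $\mu_0$. Because $\mu$ is nonnegative, it follows that

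$$\nu(\phi)\le\nu(\phi^+)+CR_{n,q}(F_0),\qquad\phi^+=\sum_{\mathcal S}c_B\varphi_B,\quad|c_B|\le2r_B.\tag{14}$$

For $q=4$, Lemma A.6 gives $W(\nu)\le CR_n\big(1+(n\langle u,Au\rangle)^{1/2}\big)$. Lemma A.3 with $v=0$ now yields $\rho_n\le CR_n$.

*The lower bound.* Let $F_*(B)$ be the supremum of $W(\nu)$ over molecules with $|\nu|\le\mu_0|_B$. Then $F_*\le F_0$. Theorem 1, the last claim of Lemma A.1, and (7) with $\bar\mu=\mu_0$ give

$$\rho_n\ge cR_{n,4}(F_*).\tag{15}$$

**Lemma A.7.** *For a ball $B$ of radius $r\le1$ and $0<\eta\le1$, there is a set $Y$ of at most $2^p\dim\mathcal P$ points with*

$$\eta r\,\mu_0\{x\in B:\operatorname{dist}(x,Y)>\eta r\}\le CF_*(B).$$

**Proof.** Tile space by half-open cubes of diameter $\eta r$, and divide them into $2^p$ parity classes. Within one class, the intersections $E_k$ of the cubes with $B$ are at least $\eta r/\sqrt p$ apart.

Consider the polytope of vectors $t$ with $|t_k|\le1$ for which $\sum t_k\mu_0|_{E_k}$ annihilates $\mathcal P$. It contains zero. At an extreme point, at most $\dim\mathcal P$ coordinates satisfy $|t_k|<1$. Integrate the function equal to $\operatorname{sign}(t_k)\eta r/(2\sqrt p)$ on $E_k$ against the corresponding molecule. This gives

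$$F_*(B)\ge c\,\eta r\sum_{|t_k|=1}\mu_0(E_k).$$

Let $Y$ contain one point from each exceptional cube of each class. □

Take $\mathcal L$ from Lemma A.5 with $F=F_0$, $q=4$ and sample size $n$. By (a), (b) and (15),

$$\sum_{\mathcal L}F_*(B/12)\le C\rho_n .$$

Let $Y_B$ be the set which Lemma A.7 provides for $B/12$. Consider the pairs $(y,h)$ of the form $(x_B,r_B)$, or $(y,\eta r_B)$ with $y\in Y_B$, where $B\in\mathcal L$.

Now let $(B_i,w_i)$ be admissible for $R_N$. Call $B_i$ *large* if it meets $B(y,h)$ for some pair with $h\le r_i$. In that case $y\in2B_i$, so different large balls use different pairs. By Hölder's inequality and (a),

$$\sum_{\rm large}w_i\le N^{-1/2}\Big(C\eta^{-\gamma}\sum_{\mathcal L}r_B^{-\gamma}\Big)^{3/4}\le C(n/N)^{1/2}\eta^{1-b}R_n=C\eta R_n .$$

Suppose that $B_i$ is not large, and let $x\in B_i\cap B(0,1)$. By (c), $x\in B/12$ for some $B\in\mathcal L$. Then $r_i<r_B$, and even $r_i<\eta r_B$ if $\operatorname{dist}(x,Y_B)\le\eta r_B$. Since the $B_i$ are disjoint,

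$$\sum_{\text{not large}}r_i\mu_0(B_i)\le\sum_{\mathcal L}\big(\eta F_0(B)+C\eta^{-1}F_*(B/12)\big).$$

Altogether $R_N\le C\eta R_n+C\eta^{-1}\rho_n$, which is the lower bound. The last assertion of the theorem follows by taking $N$ to be a large fixed multiple of $n$. □

**Proof of Corollary 1.** Put $h=n^{-2/(4b+3d)}$ and $\gamma=4(b-1)/3$. In the definition of $R_n$, balls of radius at most $h$ contribute at most $h$. A packing has at most $Cr^{-d}$ balls with radius in $(r,2r]$ that meet the support. By Hölder's inequality the larger balls therefore contribute at most $Cn^{-1/2}h^{-3(\gamma+d)/4}=Ch$. This argument uses only the covering condition, so with $d=p$ it applies to every null.

Conversely, for any $h\le1$, cover the support by at most $Ch^{-d}$ balls of radius $h$ centred on $hp^{-1/2}\mathbb Z^p$. These split into at most $C$ packings. One of them satisfies

$$\#\{B_i\}\le Ch^{-d},\qquad\mu_0(B_i)\le Ch^d,\qquad\sum_i\mu_0(B_i)\ge c.\tag{16}$$

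For our choice of $h$, the weights $w_i=ch\mu_0(B_i)$ are admissible. Thus $R_n\asymp h$. Since $2/(4b+3d)<1/(2b)$, Theorem 2 applies. □

**Proof of Theorem 3.** Constants may now depend on $d$ and $C_0$. Take a packing of radius $h$ as in (16), and apply Lemma A.7 to each ball. The excluded neighbourhoods have total mass at most $C\eta^d$. For a small constant $\eta$ we therefore obtain molecules with

$$|\nu_i|\le\mu_0|_{B_i},\qquad W(\nu_i)\le Ch^{d+1},\qquad\sum_iW(\nu_i)\asymp h .$$

By Lemma A.1, $\sum\|\nu_i\|_*^2\le Ch^{2b+d}$, and each $\mu_\tau=\mu_0+\sum\tau_i\nu_i$ satisfies $W(\mu_\tau-\mu_0)\asymp h$. Choose $h=C\delta_n$, so that these distances are at least $\delta_n$.

Let $T$ be the positive semidefinite operator with kernel $\bar A$ on $L_2(g_0)$. Then $\sigma_n^2=\frac{2n}{n-1}\|T\|_{\rm HS}^2$. For $\nu$ of mass zero on $B(0,4)$, put $u=\psi*\nu$ and $f=u/g_0$. The quantity

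$$\mathcal E(\nu):=\langle f,Tf\rangle_{L_2(g_0)}=\iint k_n(x-y)u(x)u(y)\,dx\,dy$$

is invariant under translation of $\nu$.

Translate $\nu_i$ to each of $N\ge ch^{-p}$ balls of radius $h$ which form a packing in $B(0,1)$. Let $f_1,\dots,f_N$ be the corresponding functions. By Lemmas A.1 and A.2, their Gram matrix has operator norm at most $C\|\nu_i\|_*^2$. Therefore

$$\mathcal E(\nu_i)=\frac1N\Big\langle T,\sum_lf_l\otimes f_l\Big\rangle_{\rm HS}\le CN^{-1/2}\|T\|_{\rm HS}\|\nu_i\|_*^2 .$$

The average of $\mathcal E(\sum\tau_i\nu_i)$ over all signs is $\sum\mathcal E(\nu_i)$. So some $\mu_n=\mu_\tau$ satisfies

$$0\le m_n:=\mathbb E_{\mu_n}U_n=n\,\mathcal E(\mu_n-\mu_0)\le Cnh^{2b+d+p/2}\sigma_n=o(\sigma_n).$$

By Lemma A.2, $g_{\mu_n}\le(1+o(1))g_0$ uniformly. In (8), the function $Au$ differs from $Tf$ by a constant, and the second moment of $A_{\mu_n}$ is at most that of $\bar A$. Since $\|Tf\|^2\le\|T\|_{\rm HS}\langle f,Tf\rangle$ in $L_2(g_0)$,

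$$\operatorname{Var}_{\mu_n}U_n\le(1+o(1))\big(4\|T\|_{\rm HS}\,m_n+\sigma_n^2\big)=(1+o(1))\sigma_n^2 .$$

Cantelli's inequality completes the proof. □

**Proof of Theorem 4.** Here $\mathcal P$ consists of the affine functions.

*The first lower bound.* Let $(B_i,w_i)$ be admissible for $R_{n,2}(F_0)$. Move mass $w_i/r_i$ of $\mu_0$ from $B_i$ to the endpoints of $2B_i$, preserving its mean. The change is a molecule $\nu_i$ with $w_i/2\le W(\nu_i)\le3w_i$; for the lower bound, integrate $|x-x_{B_i}|/2$.

By Lemma A.1, the law $\bar\mu=\mu_0+\sum\nu_i\in\mathcal M(4)$ satisfies $\|\bar\mu-\mu_0\|_*^2\le C/n$ and $W(\bar\mu-\mu_0)\ge c\sum w_i$. Theorem 1 and (7) give $\rho_n\ge cR_{n,2}(F_0)$.

*The second lower bound.* By (15) it suffices to show that $F_*\ge F_2/4$. Write $B=[l,l']$ and $e(E)=\inf_a\int_E|x-a|\,d\mu_0$. Put

$$y=\inf\{t\in B:e([l,t])\ge F_2(B)/2\}.$$

Adding to $E\subset B$ a subset of $B$ of mass $m$ increases $e(E)$ by at most $2m$. Hence $e([l,y])\ge F_2(B)/2\ge e([l,y))$. Since $F_2(B)\le e([l,y))+e([y,l'])$, we also have $e([y,l'])\ge F_2(B)/2$.

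Let $f(x)=|x-y|$. For affine $P$, the function $f-P$ is affine on $[l,y]$ and on $[y,l']$. On one of these intervals its slope has modulus at least one. Thus $\int_B|f-P|\,d\mu_0\ge F_2(B)/2$. By the Hahn–Banach theorem in $L_1(\mu_0|_B)$, some molecule with $|\nu|\le\mu_0|_B$ has $\nu(f)\ge F_2(B)/2$. Since $\nu(f)\le2W(\nu)$, the claim follows.

*The upper bound.* Apply Lemma A.5 with $F=F_2$ and $q=4$, so that $R=R_{n,4}(F_2)+n^{-1/2}$. For $B\in\mathcal L$, let $d_B$ be the distance to an optimal pair $\{a,a'\}$ in the definition of $F_2(B)$. Put

$$D=\sum_{\mathcal L}\pi_B\varphi_Bd_B .$$

By (a), $\mu_0(D)\le CR$. By (b), $D$ is $C$-Lipschitz and $0\le D\le C$.

For a witness $\phi$, let $\ell_B$ be the affine function interpolating $\phi$ at $a$ and $a'$, taken constant if $a=a'$. Its slope has modulus at most one, so $|\phi-\ell_B|\le2d_B$. By (c), $\tilde\phi=\sum_{\mathcal L}\pi_B\varphi_B\ell_B$ is a combination of the $\varphi_B$ and $\tilde\varphi_B$, $B\in\mathcal S$, with coefficients of modulus at most $3r_B$. Also $|\zeta\phi-\tilde\phi|\le2D$. Hence, with $A$ from the last part of Lemma A.6,

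$$\nu(\phi)\le\nu(\zeta\phi)\le\nu(\tilde\phi)+2\nu(D)+4\mu_0(D)\le CR\big(1+(n\langle u,Au\rangle)^{1/2}\big)+2\nu(D).$$

The function $D$ does not depend on $\phi$, so one linear statistic controls $\nu(D)$. Apply (14) with $q=2$ to the witness $\phi_0=D/C-1$. For that partition $\gamma=2(b-1)$, so Lemmas A.5(a) and A.6 give $\|\phi_0^+\|_\beta\le C\sqrt n\,R_{n,2}(F_0)$. Let $v$ be $(\phi_0^+)^\dagger$ scaled to norm one, or zero if it vanishes. Then

$$\nu(D)\le CR_{n,2}(F_0)\big(1+\max(0,\sqrt n\langle v,u\rangle)\big).$$

Recall that $R_{n,2}(F_0)\ge n^{-1/2}$. If both $\sqrt n\langle v,u\rangle$ and $n\langle u,Au\rangle$ are less than $z_1$, the last two displays give

$$W(\nu)\le C\big(R_{n,2}(F_0)+R_{n,4}(F_2)\big).$$

Lemma A.3 completes the proof. □
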